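\documentclass{svjour3}
\smartqed
\usepackage{amssymb,stmaryrd,mathrsfs,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Pm}{\mathscr{P}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\All}{\mathfrak{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\ysf}{\mathsf{y}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\psf}{\mathsf{p}}
\newcommand{\wsf}{\mathsf{w}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\csf}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Maximum--norm complexity of an adaptive loop for an optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

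\begin{abstract}
We study the maximum strategy, driven by the max-norm indicators of Allendes, Ot\'arola, Rankin and Salgado, for box-constrained control of the Poisson equation with piecewise linear controls. On a Lipschitz polytope in $\R^d$, $d\in\{2,3\}$, with $L^2$ data and no assumption on the active set, the loop meets every tolerance, and the error on its final mesh of $N$ elements is $O(N^{-1/(d-1)})$ up to logarithms. For $d=2$ this holds with ordinary bisection. For $d=3$ we let each bisection simplex carry a fixed, sufficiently fine uniform submesh; a logarithmic weight on the state and adjoint indicators then gives the rate $N^{-1/2}$ without logarithms. If the free boundary has a regular piece that is not flat, no mesh of the family does better than $N^{-1/(d-1)}$.
\keywords{Linear--quadratic optimal control problem \and Adaptive finite element methods \and Maximum--norm \and Convergence rates}
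\subclass{49M25 \and 65N15 \and 65N30 \and 65N50 \and 65Y20}
\end{abstract}

\section{Introduction}

Let $d\in\{2,3\}$ and let $\Omega\subset\R^d$ be a bounded, connected Lipschitz polytope. Fix $\fsf,\ysf_\Omega\in L^2(\Omega)$, $\lambda>0$ and real numbers $\asf\le0\le\bsf$ with $\asf<\bsf$. We consider the minimization of
\begin{equation}\label{eq:cost}
J(\ysf,\usf)=\frac12\|\ysf-\ysf_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|\usf\|_{L^2(\Omega)}^2
\end{equation}
over all pairs that satisfy
\begin{equation}\label{eq:constraints}
-\Delta\ysf=\fsf+\usf\ \text{ in }\Omega,\qquad \ysf=0\ \text{ on }\partial\Omega,\qquad \asf\le\usf\le\bsf\ \text{ a.e.\ in }\Omega .
\end{equation}
Allendes, Ot\'arola, Rankin and Salgado \cite{AORS} discretized the state, the adjoint state and the control by continuous piecewise linear functions and derived a max-norm a posteriori error estimator. In a planar experiment with the maximum strategy they saw the error decay like $N^{-1}$, where $N$ measures the size of the mesh. We ask which rate this loop can guarantee.

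The usual rate $N^{-2/d}$ of linear elements ignores the kink of the optimal control along the boundary of the active set. The answer is instead $N^{-1/(d-1)}$, and the two exponents agree only in the plane. When the loop stops at a given tolerance, with $N$ elements, Theorem~\ref{th:main} bounds the max-norm error in all three variables by a multiple of
\[
\begin{array}{l|cc}
 & d=2 & d=3\\ \hline
\text{indicators of \cite{AORS}} & N^{-1}\log^2N\quad & N^{-1/2}\log^{3/2}N\\
\text{with a logarithmic weight} & N^{-1}\log N & N^{-1/2}.
\end{array}
\]
This holds for every marking parameter and every compatibly labeled initial mesh, and nothing is assumed about the active set. For $d=2$ each marked triangle is bisected once. For $d=3$ we modify the meshes: each bisection simplex is split uniformly into $m^3$ elements, with $m$ fixed and sufficiently large. Theorem~\ref{th:lower} gives the lower bound $N^{-1/(d-1)}$, on all meshes of the family, if the free boundary has a regular piece that is not flat. The entry $N^{-1/2}$ is therefore sharp. We do not know whether the logarithms in the other entries are needed.

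Max-norm estimators for the state equation go back to Nochetto \cite{Nochetto}; see also \cite{DDP,DG}. For \eqref{eq:cost}--\eqref{eq:constraints} with piecewise linear controls, Meyer and R\"osch \cite{MR} proved the max-norm rate $N^{-1/2}$ on quasi-uniform planar meshes. Optimal adaptive rates are known in the energy norm \cite{GY} and in $L^2$ \cite{GYZ}, when the control is not discretized. For the Poisson equation, the maximum strategy was analyzed in the energy norm in \cite{DKS,Li}. Rates in other norms are available for $L^2$ on mildly graded meshes \cite{DS}, for $W^{1,p}$ with $p$ near $2$ or under a stability hypothesis \cite{Gantumur}, and for ordinary differential equations in $W^{1,\infty}$ \cite{FNN}. We know of no published max-norm rate for an adaptive method applied to \eqref{eq:cost}--\eqref{eq:constraints}.

The main difficulty is the control indicator. It depends nonlocally on the discrete adjoint state, and it follows a discrete free boundary that moves from one step to the next. We show that every element that is ever marked lies near a set of simplices defined by the exact solution and the tolerance, and then we count that set.

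\section{Notation}

Let $\Pm_0$ be a conforming simplicial mesh of $\bar\Omega$ that satisfies the matching condition of \cite{Stevenson}. We use the following properties of newest vertex bisection \cite{BDD,Stevenson}. Up to translation and dilation, the descendants of $\Pm_0$ have finitely many shapes. If $\Pm_{k+1}$ is the coarsest conforming refinement of $\Pm_k$ in which the simplices of $\mathscr{R}_k\subset\Pm_k$ are bisected, then the generation of a new simplex exceeds the largest generation in $\mathscr{R}_k$ by at most one, and
\begin{equation}\label{eq:closure}
\#\Pm_k-\#\Pm_0\lesssim\sum_{j<k}\#\mathscr{R}_j .
\end{equation}

Fix $m\in\mathbb{N}$. For a conforming refinement $\Pm$ of $\Pm_0$, let $\T=\T(\Pm)$ be obtained by the edgewise subdivision \cite{EG} of each $P\in\Pm$ into $m^d$ simplices of equal volume, for a fixed ordering of the vertices of $P$. Thus $\T=\Pm$ if $m=1$. These meshes are conforming and shape regular, uniformly in $m$. We denote their family by $\mathbb{T}$, the set of all their elements by $\All$, and put $h_T=\diam T$.

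By $A\lesssim B$ we mean $A\le CB$, where $C$ may depend on $\Omega$, $\Pm_0$, $m$, $\lambda$, $\asf$, $\bsf$, the marking parameter and the $L^2$ norms of the data, but not on the mesh or the tolerance. The meshes have two properties:
\begin{itemize}
\item[(M1)] The simplices $T\in\All$ with $\rho\le h_T\le2\rho$ have bounded overlap, uniformly in $\rho>0$.
\item[(M2)] If $T,T'\in\T\in\mathbb{T}$, then $h_{T'}\le C(h_T+m^{-1}\dist(T,T'))$, with $C$ independent of $m$.
\end{itemize}
Indeed, the simplices in (M1) come from boundedly many generations. For (M2), take the piecewise linear function on $\Pm$ whose value at a vertex is the largest diameter of an adjacent simplex. It is comparable to $mh_T$ on $T$ and has a bounded gradient, so it is Lipschitz on $\bar\Omega$. For large $m$, (M2) is a mild grading condition like the one of Demlow and Stevenson \cite{DS}. By (M2) there is $L_0\ge2$ such that, for $x\in T$ and $\rho\ge h_T$,
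\begin{equation}\label{eq:L0}
\text{every element of $\T$ that meets $\bar B_\rho(x)$ is contained in $B_{L_0\rho}(x)$.}
\end{equation}
We call $T'\in\T$ a \emph{$K$-neighbor} of $T\in\T$ if $K^{-1}h_T\le h_{T'}\le Kh_T$ and $\dist(T,T')\le Kh_T$. The ball of radius $Kh_T$ about the barycenter of $T$ is $KB_T$.

Let $\V(\T)\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. We write $\varphi_i$ for the hat function of the vertex $x_i$, $v_i=v(x_i)$, $I$ for the Lagrange interpolant and $Q$ for the Scott--Zhang interpolant \cite{SZ}. The $L^2(\Omega)$ inner product is $(\cdot,\cdot)$, $\|\cdot\|_G$ is the $L^2(G)$ norm, and $\var_Tv=\max_Tv-\min_Tv$. Functions in $H_0^1(\Omega)$ are extended by zero. For balls $B_r$ with a given center we set
\[
D(v;r)=r^{1-d/2}\|\nabla v\|_{B_r},\qquad O(v;r)=r^{-d/2}\min_{c\in\R}\|v-c\|_{B_r},
\]
so that $O(v;r)\lesssim D(v;r)$ by Poincar\'e's inequality.

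\section{Optimal control problem and adaptive loop}

Let $\So g\in H_0^1(\Omega)$ solve $-\Delta\So g=g$, and let $\So_\T g\in\V(\T)$ be its Galerkin approximation. On every Lipschitz polytope \cite{Dauge92,Grisvard},
\begin{equation}\label{eq:reg1}
\|\So g\|_{W^{2,4/3}(\Omega)}\lesssim\|g\|_{L^{4/3}(\Omega)} .
\end{equation}
If $d=3$, there is also $s\in(0,1/2)$ such that $\So$ maps $L^2(\Omega)$ boundedly into $H^{3/2+s}(\Omega)$ \cite{Dauge88}. In this case we put $(\tau,q)=(3/2+s,2)$. If $d=2$ we put $(\tau,q)=(2,4/3)$ and $s=1/2$. In both cases $s=\tau-d/q$ and
\begin{equation}\label{eq:reg2}
\|\So g\|_{C^{0,s}(\bar\Omega)}\lesssim\|\So g\|_{W^{\tau,q}(\Omega)}\lesssim\|g\|_\Omega .
\end{equation}
Note that $d/\tau=d-1$ if $d=2$, and $d/\tau<d-1$ if $d=3$. The Bramble--Hilbert lemma \cite{DuS} gives
\begin{equation}\label{eq:interp}
\|z-Iz\|_{L^\infty(T)}+h_T^{1-d/2}\|\nabla(z-Iz)\|_T\lesssim h_T^s|z|_{W^{\tau,q}(T)} .
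\end{equation}
Finally, $|B_r(x)\setminus\Omega|\gtrsim r^d$ for $x\notin\Omega$ and $r>0$. The interior and boundary H\"older estimates \cite[Chapter 8]{GT}, together with Caccioppoli's inequality, thus provide $\alpha>0$ such that
\begin{equation}\label{eq:degiorgi}
D(v;r)\lesssim(r/R)^\alpha D(v;R),\qquad 0<r\le R,
\end{equation}
whenever $v\in H_0^1(\Omega)$ is harmonic in $B_R\cap\Omega$.

With $\Pi(t)=\min\{\bsf,\max\{\asf,t\}\}$, the solution of \eqref{eq:cost}--\eqref{eq:constraints} is characterized by
\[
\bar\ysf=\So(\fsf+\bar\usf),\qquad\bar\psf=\So(\bar\ysf-\ysf_\Omega),\qquad\bar\usf=\Pi(\bar\wsf),\qquad\bar\wsf:=-\bar\psf/\lambda .
\]
The scheme of \cite{AORS} sets $\bar\ysf_\T=\So_\T(\fsf+\bar\usf_\T)$ and $\bar\psf_\T=\So_\T(\bar\ysf_\T-\ysf_\Omega)$. With $\bar\wsf_\T:=-\bar\psf_\T/\lambda$, the control $\bar\usf_\T\in\V(\T)$ satisfies $\asf\le\bar\usf_\T\le\bsf$ and
\begin{equation}\label{eq:vi}
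(\bar\usf_\T-\bar\wsf_\T,\usf-\bar\usf_\T)\ge0\qquad\text{for all }\usf\in\V(\T)\text{ with }\asf\le\usf\le\bsf .
\end{equation}
For $g\in L^2(\Omega)$ let
\[
\eta(g;T)=h_T^{2-d/2}\|g\|_T+h_T\|\llbracket\nabla\So_\T g\cdot\nu\rrbracket\|_{L^\infty(\partial T\setminus\partial\Omega)},\qquad\eta(g)=\max_{T\in\T}\eta(g;T),
\]
where $\llbracket\,\cdot\,\rrbracket$ denotes the jump across a side with normal $\nu$. The indicators of \cite{AORS} are
\[
\E_\ysf(T)=\eta(\fsf+\bar\usf_\T;T),\quad\E_\psf(T)=\eta(\bar\ysf_\T-\ysf_\Omega;T),\quad\E_\usf(T)=\|\Pi(\bar\wsf_\T)-\bar\usf_\T\|_{L^\infty(T)} .
\]
Their maxima over $\T$ are $\E_\ysf(\T)$, $\E_\psf(\T)$ and $\E_\usf(\T)$. Let $\err(\T)$ be the sum of the $L^\infty(\Omega)$ norms of $\bar\ysf-\bar\ysf_\T$, $\bar\psf-\bar\psf_\T$ and $\bar\usf-\bar\usf_\T$, and let $\ell_\T=\max\{1,|\log\min_{T\in\T}h_T|\}$. Steps 2--4 in the proof of \cite[Theorem 1]{AORS}, combined with \cite[Lemma 4.2]{AORS2}, show that
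\begin{equation}\label{eq:reliable}
\err(\T)\lesssim\ell_\T\big(\E_\ysf(\T)+\E_\psf(\T)\big)+\E_\usf(\T).
\end{equation}

Let $\theta\in(0,1]$ and $\eps>0$. For $k=0,1,\dots$ the adaptive loop proceeds as follows, with $\T_k=\T(\Pm_k)$ and $\ell_k=\ell_{\T_k}$.
\begin{enumerate}
\item Solve the discrete problem on $\T_k$ and compute
\[
\E_k(T)=\big(\omega_k^2\E_\ysf(T)^2+\omega_k^2\E_\psf(T)^2+\E_\usf(T)^2\big)^{1/2},\qquad\E_k=\max_{T\in\T_k}\E_k(T).
\]
\item Stop if $\E_k\le\eps$. Otherwise mark $\M_k=\{T\in\T_k:\E_k(T)\ge\theta\E_k\}$.
\item Bisect each simplex of $\Pm_k$ that contains a marked element, and restore conformity to obtain $\Pm_{k+1}$.
\end{enumerate}
The \emph{plain loop} has $\omega_k=1$, as in \cite{AORS}. The \emph{weighted loop} has $\omega_k=\ell_k$, as \eqref{eq:reliable} suggests.

\section{Complexity analysis: localization}

In this section we bound each indicator by local quantities plus an arbitrarily small multiple of the global estimator. We first remove the logarithm from the a posteriori bound by measuring mean oscillation. The duality argument follows \cite{DDP,DG,Nochetto}. In a priori analysis, mean oscillation was used for the same purpose by Dur\'an \cite{Duran}.

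\begin{lemma}[mean oscillation of the error]\label{le:bmo}
Let $g\in L^2(\Omega)$, $\T\in\mathbb{T}$ and $e=\So g-\So_\T g$. Then $\|e\|_\Omega\lesssim\eta(g)$, and $O(e;r)\lesssim\eta(g)$ for every ball $B_r$.
\end{lemma}
\begin{proof}
Let $\phi\in L^2(\Omega)$ and $\psi=\So\phi$. Galerkin orthogonality, integration by parts and the approximation properties of $Q$ in $W^{2,1}$ give
\begin{equation}\label{eq:dual}
(e,\phi)=(\nabla e,\nabla(\psi-Q\psi))\lesssim\eta(g)\|\nabla^2\psi\|_{L^1(\Omega)} .
\end{equation}
The first claim follows from \eqref{eq:reg1}. For the second, it suffices to prove $\|\nabla^2\psi\|_{L^1(\Omega)}\lesssim1$ when $\phi$ is the restriction to $\Omega$ of a function supported in $B_r$, with mean zero and $L^2$ norm $r^{-d/2}$.

If $\zeta$ is supported in a ball $B_\rho$, then \eqref{eq:reg1} and the inequalities of H\"older and Sobolev yield
\begin{equation}\label{eq:scaled}
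\|\nabla^2\So\zeta\|_{L^1(B_\rho\cap\Omega)}\lesssim\rho^{d/2}\|\zeta\|_\Omega,\qquad\|\nabla\So\zeta\|_{B_\rho}\lesssim\rho\|\zeta\|_\Omega .
\end{equation}
In particular $\|\nabla^2\psi\|_{L^1(B_{2r}\cap\Omega)}\lesssim1$. For $\rho\ge r$ let $A=B_{8\rho}\setminus B_\rho$ and $\zeta=\psi1_A$. Since $\So\zeta$ is harmonic in $B_\rho\cap\Omega$, \eqref{eq:degiorgi} and \eqref{eq:scaled} imply
\[
\|\psi\|_A^2=(\phi,\So\zeta)\le O(\So\zeta;r)\lesssim(r/\rho)^\alpha\rho^{2-d/2}\|\psi\|_A .
\]
Let $\chi$ be a standard cutoff that equals one on $B_{4\rho}\setminus B_{2\rho}$ and is supported in $B_{6\rho}\setminus B_{3\rho/2}$. As $\psi$ is harmonic in $A\cap\Omega$, Caccioppoli's inequality gives $\|\Delta(\chi\psi)\|_\Omega\lesssim\rho^{-2}\|\psi\|_A$. We apply \eqref{eq:scaled} to $\Delta(\chi\psi)$ and obtain
\[
\|\nabla^2\psi\|_{L^1(\Omega\cap B_{4\rho}\setminus B_{2\rho})}\lesssim(r/\rho)^\alpha .
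\]
It remains to sum over $\rho=2^jr$, $j\ge0$. \qed
\end{proof}

For a symmetric bilinear form $\langle\cdot,\cdot\rangle$, a continuous piecewise linear $v$ and a continuous $\chi$, expansion in hat functions gives the discrete IMS localization formula
\begin{equation}\label{eq:ims}
\langle I(\chi v),I(\chi v)\rangle=\langle v,I(\chi^2v)\rangle-\frac12\sum_{i,j}\langle\varphi_i,\varphi_j\rangle(\chi_i-\chi_j)^2v_iv_j .
\end{equation}
We call $v\in\V(\T)$ \emph{discrete harmonic} in a ball if $(\nabla v,\nabla\phi)=0$ for all $\phi\in\V(\T)$ that vanish outside it. The next proof combines a local energy estimate, as in \cite{DGS,NS}, with Widman's hole filling and Campanato's comparison argument; see \cite{Giaquinta}.

\begin{lemma}[decay of discrete harmonic functions]\label{le:decay}
There are $L\ge2$, $\gamma>0$ and $m_0\in\mathbb{N}$, depending only on $\Omega$ and $\Pm_0$ and with $m_0=1$ if $d=2$, such that the following holds for $m\ge m_0$. If $x\in T\in\T$ and $v$ is discrete harmonic in $B_R=B_R(x)$, then
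\[
D(v;r)\lesssim(r/R)^\gamma O(v;R)\qquad\text{for }h_T\le r\le R/L .
\]
\end{lemma}
\begin{proof}
There are four steps. No hidden constant in them depends on $m$.

\noindent\framebox{Step 1.} We show that, for a suitable $L$ and $h_T\le\rho\le R/L$,
\begin{equation}\label{eq:cacc}
\|\nabla v\|_{B_\rho}\lesssim\rho^{-1}\min_{c\in\R}\|v-c\|_{B_{L\rho}\setminus B_\rho},\qquad\text{and hence}\qquad D(v;\rho)\lesssim O(v;L\rho).
\end{equation}
Let $\chi=1$ on $B_{L_0\rho}$, $\chi=0$ outside $B_{2L_0\rho}$ and $|\nabla\chi|\le1/\rho$. Put $L_1=2L_0^2$. Let $c$ be arbitrary if $B_{L_1\rho}\subset\Omega$, and $c=0$ otherwise. By \eqref{eq:L0}, the function $I(\chi^2(v-c))\in\V(\T)$ vanishes outside $B_{L_1\rho}$, and the elements on which $\chi$ is not constant lie in $B_{L_1\rho}\setminus B_\rho$. Apply \eqref{eq:ims} to $v-c$ and the Dirichlet form. If $L\ge L_1$, the first term on the right vanishes. An element $T'$ contributes at most $C\rho^{-2}\|v-c\|_{T'}^2$ to the second. Thus
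\[
\|\nabla v\|_{B_\rho}\lesssim\rho^{-1}\|v-c\|_{B_{L_1\rho}\setminus B_\rho}.
\]
This proves \eqref{eq:cacc} if $B_{L_1\rho}\subset\Omega$. Otherwise, for $L$ large, a fixed fraction of $A=B_{L\rho}\setminus B_\rho$ lies outside $\Omega$. Since $v=0$ there, $\|v\|_A\lesssim\min_c\|v-c\|_A$, and \eqref{eq:cacc} follows again.

\noindent\framebox{Step 2.} Let $d=2$. By \eqref{eq:cacc} and Poincar\'e's inequality on the annulus, $\|\nabla v\|_{B_\rho}^2\le C\|\nabla v\|_{B_{L\rho}\setminus B_\rho}^2$. Adding $C\|\nabla v\|_{B_\rho}^2$ to both sides gives
\[
D(v;\rho)^2\le\frac{C}{1+C}\,D(v;L\rho)^2 .
\]

\noindent\framebox{Step 3.} Let $d=3$ and let $\mu>0$ be small. By (M2), if $m\ge C/\mu$ and $Ch_T/\mu\le\rho\le R$, then the elements that meet $B_\rho$ have diameter at most $\mu\rho$. Let $\chi$ be a standard cutoff that equals one on $B_{\rho/2}$ and is supported in $B_{3\rho/4}$. Then $\|\nabla\chi\|_{L^3}+\|\nabla^2\chi\|_{L^{3/2}}\lesssim1$. Define $\xi\in H_0^1(\Omega)$ by
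\[
(\nabla\xi,\nabla\phi)=(\nabla v,\nabla(\chi\phi))\qquad\forall\phi\in H_0^1(\Omega).
\]
Then $v-\xi$ is harmonic in $B_{\rho/2}\cap\Omega$, and $\|\nabla\xi\|_\Omega\lesssim\|\nabla v\|_{B_\rho}$ by Sobolev's inequality.

Put $\psi=\chi\So(\xi1_{B_\rho})$. From \eqref{eq:reg1} and $W^{2,4/3}\subset W^{1,12/5}\subset L^{12}$ we get $\|\nabla^2\psi\|_{L^{4/3}(\Omega)}\lesssim\rho^{3/4}\|\xi\|_{B_\rho}$. For small $\mu$, $Q\psi$ vanishes outside $B_\rho$. Therefore
\[
\|\xi\|_{B_\rho}^2=(\nabla v,\nabla(\psi-Q\psi))\lesssim\|\nabla v\|_{B_\rho}(\mu\rho)^{1/4}\rho^{3/4}\|\xi\|_{B_\rho},
\]
that is, $\|\xi\|_{B_\rho}\lesssim\mu^{1/4}\rho^{3/2}D(v;\rho)$. For $\mu\le\vartheta\le1/(2L)$, \eqref{eq:cacc} and \eqref{eq:degiorgi} now give
\[
D(v;\vartheta\rho)\lesssim D(v-\xi;L\vartheta\rho)+(\vartheta\rho)^{-3/2}\|\xi\|_{B_\rho}\lesssim\big(\vartheta^\alpha+\vartheta^{-3/2}\mu^{1/4}\big)D(v;\rho).
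\]
We choose first $\vartheta$ and then $\mu$ so that $D(v;\vartheta\rho)\le\frac12D(v;\rho)$. This determines $m_0$.

\noindent\framebox{Step 4.} In both dimensions we have found $\vartheta,\sigma\in(0,1)$ and $C$ such that $D(v;\vartheta\rho)\le\sigma D(v;\rho)$ for $Ch_T\le\rho\le R$. Moreover, $D(v;\rho')\lesssim D(v;\rho)$ if $\rho'\le\rho\lesssim\rho'$. Iteration yields $D(v;r)\lesssim(r/R)^\gamma D(v;R/L)$ for some $\gamma>0$, and \eqref{eq:cacc} concludes the proof. \qed
\end{proof}

We measure the roughness of $\So g$ near $T\in\All$ by
\[
\beta_K(g;T)=h_T^s|\So g|_{W^{\tau,q}(\Omega\cap KB_T)}+h_T^{2-d/2}\|g\|_{\Omega\cap KB_T},\qquad K\ge1 .
\]
This is a seminorm in $g$ and does not depend on the mesh that contains $T$. Since $s\le2-d/2$, \eqref{eq:reg2} implies
\begin{equation}\label{eq:betabound}
\beta_K(g;T)+\var_T\So g\lesssim h_T^s\|g\|_\Omega .
\end{equation}

\begin{lemma}[localization of $\E_\ysf$ and $\E_\psf$]\label{le:local}
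Let $m\ge m_0$. For every $\delta>0$ there are $K$ and $C$ such that, for all $g\in L^2(\Omega)$ and $T\in\T\in\mathbb{T}$,
\[
\eta(g;T)+\var_T(\So g-\So_\T g)\le C\beta_K(g;T)+\delta\eta(g).
\]
\end{lemma}
\begin{proof}
Let $z=\So g$, $e=z-\So_\T g$, $v=\So_\T g-Iz$ and $F=\nabla(z-Iz)$. We center the balls at the barycenter of $T$ and take $r=L_0h_T$ and $R\ge Lr$. Let $v'$ be the Ritz projection of $v$ onto the functions of $\V(\T)$ that vanish outside $B_R$. Galerkin orthogonality gives $\|\nabla v'\|_\Omega\le\|F\|_{B_R}$. The function $v-v'=(z-Iz)-v'-e$ is discrete harmonic in $B_R$. By Poincar\'e's inequality and Lemma~\ref{le:bmo},
\[
O(v-v';R)\lesssim R^{1-d/2}\|F\|_{B_R}+\eta(g).
\]
Lemma~\ref{le:decay} thus yields, with a constant independent of $R$,
\[
D(v;r)\lesssim r^{1-d/2}\|F\|_{B_R}+(r/R)^\gamma\eta(g).
\]
By \eqref{eq:L0}, \eqref{eq:interp} and $q\le2$, we have $\|F\|_{B_R}\lesssim R^{d/2-1+s}|z|_{W^{\tau,q}(\Omega\cap B_{L_0R})}$.

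The ball $B_r$ contains every element that touches $T$. On a side $T\cap T'$, the Bramble--Hilbert lemma gives $h_T|\llbracket\nabla Iz\cdot\nu\rrbracket|\lesssim h_T^s|z|_{W^{\tau,q}(T\cup T')}$. Hence, by inverse estimates for $v$ and \eqref{eq:interp},
\[
\eta(g;T)+\var_Te\lesssim D(v;r)+\beta_{L_0}(g;T).
\]
We fix $R/r$ large, depending on $\delta$, and set $K=L_0R/h_T$. \qed
\end{proof}

We turn to the control. Call $T\in\T$ \emph{cut} if $\bar\wsf_\T$ takes the value $\asf$ or $\bsf$ in $T$. Put $\kappa_T=\var_T\bar\wsf_\T$ if $T$ is cut, and $\kappa_T=0$ otherwise. For $d=2$ the next proof rests on the weak diagonal dominance of the mass matrix, as do \cite{MR,Oswald}. For $d=3$ it adapts the decay of the $L^2$ projection on quasi-uniform meshes \cite{DDW}.

\begin{lemma}[localization of $\E_\usf$]\label{le:control}
Let $m\ge m_0$, where for $d=3$ we enlarge $m_0$, depending only on $\Omega$ and $\Pm_0$. For every $\delta>0$ there are $K$ and $C$ such that, for all $T\in\T\in\mathbb{T}$,
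\[
\E_\usf(T)\le C\max\{\kappa_{T'}:T'\text{ is a $K$-neighbor of }T\}+\delta\E_\usf(\T).
\]
\end{lemma}
\begin{proof}
Write $w=\bar\wsf_\T$, $v=\bar\usf_\T-I\Pi(w)$ and $\zeta=w-I\Pi(w)$. Since $\Pi(0)=0$, we have $v\in\V(\T)$. Moreover,
\begin{equation}\label{eq:v}
\|v\|_{L^\infty(\Omega)}\le\E_\usf(\T),\qquad\E_\usf(T)\le\|v\|_{L^\infty(T)}+\kappa_T .
\end{equation}

\noindent\framebox{Step 1.} We show that, at every vertex,
\begin{equation}\label{eq:nodal}
v_i\,(v,\varphi_i)\le|v_i|\,(1,\varphi_i)\max_{T'\ni x_i}\kappa_{T'} .
\end{equation}
The function $\bar\usf_\T-v_i\varphi_i$ is admissible in \eqref{eq:vi}, whence $v_i(v,\varphi_i)\le v_i(\zeta,\varphi_i)$. Since $\bar\usf_\T(x_i)\in[\asf,\bsf]$, we also have $v_i\zeta_i\le0$. Let $T'\ni x_i$. If $T'$ is not cut, then $\zeta$ is positive throughout $T'$, negative throughout $T'$, or zero, so that $v_i\zeta\le0$ on $T'$. If $T'$ is cut, then $|\zeta-\zeta_i|\le\kappa_{T'}$ on $T'$, because $t\mapsto t-\Pi(t)$ is nonexpansive. In both cases $v_i\zeta\le|v_i|\kappa_{T'}$ on $T'$, which gives \eqref{eq:nodal}.

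In the next two steps we find $K_1$, $C$ and $\sigma<1$ such that, for each vertex $x_i$ of $T$,
\begin{equation}\label{eq:contract}
|v_i|\le\sigma M+C\kappa,
\end{equation}
where $M$ and $\kappa$ are the maxima of $\|v\|_{L^\infty(T')}$ and of $\kappa_{T'}$ over the $K_1$-neighbors $T'$ of $T$.

\noindent\framebox{Step 2.} Let $d=2$, and choose $K_1$ so that the $K_1$-neighbors include two layers of triangles around $T$. Let $t_0>0$ be small, and suppose that $M>0$, $\kappa\le t_0M$ and $|v_i|\ge(1-t_0)M$.

Let $x_j$ be $x_i$ or an adjacent vertex, and assume $v_j\ge(1-t)M$ with $t_0\le t<1$. By \eqref{eq:nodal},
\[
\sum_{T'\ni x_j}|T'|\sum_{x_l\in T',\,l\ne j}(v_j+v_l)=12(v,\varphi_j)\le4tM\sum_{T'\ni x_j}|T'| .
\]
Each term $v_j+v_l$ is at least $-tM$, and the areas are comparable. It follows that $-v_l\ge(1-C_1t)M$ at every vertex $x_l$ adjacent to $x_j$, for some $C_1\ge1$. The same implication holds with $-v$ in place of $v$.

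Choose $t_0<C_1^{-2}$ and let $x_j$, $x_l$ be the other vertices of $T$. The implication at $x_i$ shows that $v_j$ and $v_l$ have the same sign and that $|v_j|\ge(1-C_1t_0)M$. The implication at $x_j$ then shows that they have opposite signs. This contradiction proves $|v_i|\le(1-t_0)M+\kappa/t_0$.

\noindent\framebox{Step 3.} Let $d=3$ and $h=h_T$, and center the balls at $x_i$. The hidden constants in this step do not depend on $m$. By (M2) there is $c_0>0$ such that the elements that meet $B_{c_0mh}$ have diameter comparable to $h$. Choose $K_1$ so that they are $K_1$-neighbors of $T$. Let $Ch\le\rho\le c_0mh/3$, with $C$ large, and let $\chi$ be a cutoff that equals one on $B_{3\rho/2}$ and vanishes outside $B_{2\rho}$. We multiply \eqref{eq:nodal} at $x_j$ by $\chi_j^2$, sum over $j$, and use \eqref{eq:ims} for the $L^2$ inner product:
\[
\|v\|_{B_\rho}^2\lesssim(h/\rho)^2\|v\|_{B_{3\rho}}^2+\kappa M\rho^3 .
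\]
For large $m$ we may use this with $\rho=c_0mh/9$ and with $3\rho$. Thus
\[
h^3v_i^2\lesssim\|v\|_{B_\rho}^2\lesssim(m^{-4}M^2+\kappa M)(mh)^3,
\]
that is, $v_i^2\lesssim m^{-1}M^2+m^3\kappa M$. For large $m$, Young's inequality gives \eqref{eq:contract} with $\sigma=1/2$ and $C$ depending on $m$.

\noindent\framebox{Step 4.} Iterate \eqref{eq:contract} $n$ times, where $\sigma^n\le\delta$. All elements involved are $K$-neighbors of $T$, for some $K$ depending on $K_1$ and $n$. The claim follows from \eqref{eq:v}. \qed
\end{proof}

\section{Complexity analysis: upper bounds}

We count two kinds of simplices in $\All$, over all generations at once. The first count is the classical one of Birman and Solomyak \cite{BS}.

\begin{lemma}[rough simplices]\label{le:rough}
If $\|g\|_\Omega\lesssim1$, $K\ge1$ and $0<t\le1$, then
\[
\#\{T\in\All:\beta_K(g;T)\ge t\}\lesssim t^{-d/\tau},
\]
where the hidden constant depends also on $K$.
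\end{lemma}
\begin{proof}
By (M1), the balls $KB_T$ with $\rho\le h_T\le2\rho$ have bounded overlap. Among these simplices, the first term of $\beta_K$ is therefore at least $t/2$ on at most $C\min\{\rho^{-d},(\rho^s/t)^q\}$. Since $d+sq=\tau q$, the sum over dyadic $\rho$ is $\lesssim t^{-d/\tau}$. In the same way the second term contributes $\lesssim t^{-d/2}\le t^{-d/\tau}$. \qed
\end{proof}

The next estimate takes the place of a regularity assumption on the free boundary. Arguments of this one-dimensional kind are known from the study of truncations in Sobolev spaces \cite{BM,Savare}.

\begin{lemma}[gradient near a level set]\label{le:level}
For $z\in W^{\tau,q}(\Omega)$, $\csf\in\R$ and $\sigma>0$,
\[
\int_{\{x\in\Omega:\,|z-\csf|\le\sigma\}}|\nabla z|^d\lesssim\sigma\|z\|_{W^{\tau,q}(\Omega)}^{d-1}.
\]
\end{lemma}
\begin{proof}
Extend $z$ boundedly to a function in $W^{\tau,q}(\R^d)$ supported in a fixed ball. Its restriction $\phi$ to almost every line parallel to a coordinate axis belongs to $W^{\tau,q}(\R)\subset C^1(\R)$. By the area formula,
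\[
\int_{\{|\phi-\csf|\le\sigma\}}|\phi'|^d=\int_{\csf-\sigma}^{\csf+\sigma}\sum_{\phi(t)=y}|\phi'(t)|^{d-1}\,\mathrm{d}y .
\]
Take points $t_1<\dots<t_n$ with $\phi(t_j)=y$ and $\phi'(t_j)\ne0$. Let $G_j$ be the interval from $t_j$ to the first zero of $\phi'$ on its right. These intervals have bounded length, and they are disjoint by Rolle's theorem. If $d=2$, then $|\phi'(t_j)|\le\|\phi''\|_{L^1(G_j)}$. If $d=3$, Morrey's inequality gives $|\phi'(t_j)|^2\lesssim|G_j|^{2s}|\phi'|_{H^{1/2+s}(G_j)}^2$. The sum under the integral is thus bounded by a multiple of $\|\phi''\|_{L^1(\R)}$ or of $|\phi'|_{H^{1/2+s}(\R)}^2$, respectively. We integrate over the lines, using Plancherel's theorem if $d=3$, and sum over the $d$ directions. \qed
\end{proof}

\begin{lemma}[simplices near the free boundary]\label{le:cut}
Let $\csf\in\R$, $0<t\le1$ and $\Lambda\ge1$. The number of $T\in\All$ with
\begin{equation}\label{eq:near}
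\var_T\bar\wsf\ge t\qquad\text{and}\qquad\min_T|\bar\wsf-\csf|\le\Lambda\var_T\bar\wsf
\end{equation}
is $\lesssim\Lambda t^{1-d}$.
\end{lemma}
\begin{proof}
By \eqref{eq:interp} and Lemma~\ref{le:rough}, the number of simplices with $\|\bar\wsf-I\bar\wsf\|_{L^\infty(T)}>t/32$ is $\lesssim t^{-d/\tau}\le t^{1-d}$. We discard them. For $\sigma=2^jt$, $j\ge0$, let $\mathfrak{C}_\sigma$ consist of the remaining simplices with \eqref{eq:near} and $\sigma\le\var_T\bar\wsf<2\sigma$. Let $T^\circ$ be $T$ shrunk by the factor $1/2$ about its barycenter.

For $T\in\mathfrak{C}_\sigma$ we have $\var_{T^\circ}I\bar\wsf\ge15\sigma/32$. Shrink $T^\circ$ by the factor $1/6$ about a vertex where $I\bar\wsf$ is largest, and about one where it is smallest. The values of $I\bar\wsf$ on these two sets differ by at least $5\sigma/16$, and those of $\bar\wsf$ by at least $\sigma/4$. Poincar\'e's inequality therefore gives
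\begin{equation}\label{eq:mass}
\int_{T^\circ}|\nabla\bar\wsf|^d\gtrsim\sigma^d .
\end{equation}

Next, let $T,T'\in\mathfrak{C}_\sigma$ be such that $T^\circ$ meets $T'$. Then either $h_{T'}\gtrsim h_T$ or $T'\subset T$. In the latter case
\[
\sigma\le\var_{T'}\bar\wsf\le C\,\frac{h_{T'}}{h_T}\,\sigma+\frac{\sigma}{16},
\]
so again $h_{T'}\gtrsim h_T$. By symmetry and (M1), the sets $T^\circ$, $T\in\mathfrak{C}_\sigma$, have bounded overlap. They lie in $\{|\bar\wsf-\csf|\le4\Lambda\sigma\}$. Hence \eqref{eq:mass} and Lemma~\ref{le:level} yield $\#\mathfrak{C}_\sigma\lesssim\Lambda\sigma^{1-d}$. It remains to sum over $j$. \qed
\end{proof}

\begin{theorem}[complexity]\label{th:main}
Let $m\ge1$ if $d=2$, and $m\ge m_0$ if $d=3$, where $m_0$ depends only on $\Omega$ and $\Pm_0$. For all $\theta\in(0,1]$ and $\eps\in(0,1/2]$ both loops stop. The final mesh $\T$ of the plain loop satisfies
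\begin{equation}\label{eq:plain}
\err(\T)\lesssim\eps|\log\eps|,\qquad\#\T\lesssim\eps^{1-d}|\log\eps| .
\end{equation}
The final mesh of the weighted loop satisfies
\begin{equation}\label{eq:weighted}
\err(\T)\lesssim\eps,\qquad\#\T\lesssim\begin{cases}\eps^{-1}|\log\eps|,&d=2,\\ \eps^{-2},&d=3.\end{cases}
\end{equation}
The hidden constants depend on $\fsf$ and $\ysf_\Omega$ only through bounds for their $L^2$ norms.
\end{theorem}
\begin{proof}
Consider a step $k$ with $\E_k>\eps$, and write $\bar\ysf_k$, $\bar\usf_k$, $\bar\wsf_k$ for the discrete variables on $\T_k$. By \eqref{eq:reliable},
\begin{equation}\label{eq:errk}
\err(\T_k)\lesssim(\ell_k/\omega_k)\E_k .
\end{equation}

\noindent\framebox{Step 1.} We replace the discrete right hand sides by the exact ones. Put
\[
\bar\beta_K(T)=\beta_K(\fsf+\bar\usf;T)+\beta_K(\bar\ysf-\ysf_\Omega;T).
\]
Apply Lemma~\ref{le:local} to $g=\fsf+\bar\usf_k$ and to $g=\bar\ysf_k-\ysf_\Omega$. In both cases $\omega_k\eta(g)\le\E_k$. Then apply \eqref{eq:betabound} and \eqref{eq:errk} to $\bar\usf-\bar\usf_k$ and $\bar\ysf-\bar\ysf_k$. For every $\delta>0$ we obtain $K$ and $C$ such that, for all $T\in\T_k$,
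\begin{equation}\label{eq:local}
\begin{split}
X(T):={}&\omega_k\big(\E_\ysf(T)+\E_\psf(T)+\var_T(\bar\wsf-\bar\wsf_k)\big)\\
\le{}&C\big(\omega_k\bar\beta_K(T)+\ell_kh_T^s\E_k\big)+\delta\E_k .
\end{split}
\end{equation}

\noindent\framebox{Step 2.} We assign a simplex $T'$ to each $T\in\M_k$. If $\omega_k(\E_\ysf(T)+\E_\psf(T))\ge\theta\E_k/2$, let $T'=T$. Otherwise $\E_\usf(T)\ge\theta\E_k/2$. Lemma~\ref{le:control} with $\delta=\theta/4$ then provides constants $K_2$ and $c_1\in(0,\theta/2]$ and a $K_2$-neighbor $T'$ of $T$ with
\begin{equation}\label{eq:kappa}
\kappa_{T'}\ge2c_1\E_k .
\end{equation}
Fix $\delta=c_1/2$ in \eqref{eq:local}. We claim that $T'$ has one of the following properties:
\begin{itemize}
\item[(i)] $\bar\beta_K(T')\gtrsim\eps/\omega_k$;
\item[(ii)] $h_{T'}^s\gtrsim1/\ell_k$;
\item[(iii)] $\var_{T'}\bar\wsf\ge c_1\eps$ and $\min_{T'}|\bar\wsf-\csf|\lesssim(\ell_k/\omega_k)\var_{T'}\bar\wsf$ for some $\csf\in\{\asf,\bsf\}$.
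\end{itemize}
If $X(T')\ge c_1\E_k$, then \eqref{eq:local} gives (i) or (ii). If $X(T')<c_1\E_k$, then $T'$ was chosen according to \eqref{eq:kappa}, and so $\var_{T'}\bar\wsf\ge c_1\E_k$. Since $T'$ is cut, for one of the two bounds $\csf$ we have $\min_{T'}|\bar\wsf-\csf|\le\|\bar\wsf-\bar\wsf_k\|_{L^\infty(\Omega)}$. Now \eqref{eq:errk} gives (iii).

\noindent\framebox{Step 3.} We bound the logarithm. By \eqref{eq:betabound}, each of (i)--(iii) implies $h_{T'}^s\gtrsim\eps/\ell_k$, and therefore $h_T^s\gtrsim\eps/\ell_k$ for all $T\in\M_k$. Let $\ell_k^*=\max_{j\le k}\ell_j$. The bound on the generations of new simplices shows that $h_T^s\gtrsim\eps/\ell_k^*$ for all $T\in\T_j$, $j\le k+1$. Hence $\ell_{k+1}^*\lesssim|\log\eps|+\log\ell_{k+1}^*$. It follows that
\begin{equation}\label{eq:log}
\ell_j\lesssim|\log\eps|
\end{equation}
for every mesh $\T_j$ that the loop generates.

\noindent\framebox{Step 4.} We count. Put $\omega=1$ for the plain loop and $\omega=|\log\eps|$ for the weighted loop. By \eqref{eq:log}, $\omega_k\lesssim\omega$ and $\ell_k/\omega_k\lesssim|\log\eps|/\omega$. Thus (i)--(iii) place $T'$ in a subset of $\All$ that does not depend on $k$. We bound its three parts by Lemma~\ref{le:rough}, (M1) and Lemma~\ref{le:cut}, respectively. By (M1), each $T'$ is assigned to boundedly many $T\in\All$. No simplex is marked twice, because the elements that replace it have smaller volume. Consequently,
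\[
\sum_k\#\M_k\lesssim\Big(\frac{\omega}{\eps}\Big)^{d/\tau}+|\log\eps|^{d/s}+\frac{|\log\eps|}{\omega}\,\eps^{1-d}.
\]
Since no $\M_k$ is empty, the loop stops. By \eqref{eq:closure}, the right hand side also bounds $\#\T$. Recalling that $d/\tau=1$ for $d=2$ and $d/\tau<2$ for $d=3$, we obtain the stated cardinalities. The error bounds follow from \eqref{eq:reliable}, \eqref{eq:log} and the stopping criterion. \qed
\end{proof}

Eliminating $\eps$ from \eqref{eq:plain} and \eqref{eq:weighted} gives the table in the introduction. The theorem concerns the mesh at which a tolerance is first met; it does not say that the error decreases at every step.

The logarithm in the cardinality bound \eqref{eq:plain} comes from (iii), and accounts for the motion of the discrete free boundary. In the plane it is absent from each single step. To see this we use that, for $d=2$, $\eta(g;T)$ is equivalent to the usual energy-norm indicator. The marked elements can then be counted through an energy bound, as in \cite{Li}.

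\begin{proposition}[one step of the plain loop]\label{pr:step}
Let $d=2$. The plain loop satisfies $\#\M_k\lesssim\E_k^{-1}$. In particular, if a run satisfies $\E_k\le C_0\varrho^{k-j}\E_j$ for all $j\le k$, with some $\varrho<1$, then $\E_k\lesssim(\#\T_k)^{-1}$ at every step, with a constant that depends also on $C_0$ and $\varrho$.
\end{proposition}
\begin{proof}
Let $g$ be $\fsf+\bar\usf_k$ or $\bar\ysf_k-\ysf_\Omega$, so that $\|g\|_\Omega\lesssim1$, and let $e=\So g-\So_{\T_k}g$. By Lemma~\ref{le:bmo}, $\|\nabla e\|_\Omega^2=(g,e)\lesssim\E_k$. The efficiency of the energy-norm indicators \cite{Verfurth} gives
\[
\sum_{T\in\T_k}\eta(g;T)^2\lesssim\|\nabla e\|_\Omega^2+\sum_{T\in\T_k}h_T^2\|g\|_T^2\lesssim\E_k+\E_k\sum_{T\in\T_k}h_T\|g\|_T\lesssim\E_k .
\]
Hence at most $C/\E_k$ elements satisfy $\E_\ysf(T)+\E_\psf(T)\ge\theta\E_k/2$.

It remains to count the elements $T'$ with \eqref{eq:kappa}. Put $\sigma=2c_1\E_k$, let $\csf\in\{\asf,\bsf\}$ and define
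\[
\phi=\int_0^{\bar\wsf_k}1_{[\csf-\sigma,\csf+\sigma]}(t)\,\mathrm{d}t\in H_0^1(\Omega).
\]
Then $|\phi|\le2\sigma$. With $g=\bar\ysf_k-\ysf_\Omega$,
\[
\lambda\|\nabla\phi\|_\Omega^2=\lambda(\nabla\bar\wsf_k,\nabla\phi)=(\nabla e,\nabla\phi)-(g,\phi)\lesssim\E_k^{1/2}\|\nabla\phi\|_\Omega+\sigma,
\]
so $\|\nabla\phi\|_\Omega^2\lesssim\E_k$. If $\kappa_{T'}\ge\sigma$ and $\bar\wsf_k(x)=\csf$ at $x\in T'$, shrink $T'$ about $x$ by the factor $\sigma/\kappa_{T'}$. On the resulting triangle $\phi$ is affine and varies by $\sigma$, whence $\|\nabla\phi\|_{T'}^2\gtrsim\sigma^2$. There are thus at most $C/\E_k$ such elements.

This proves the first claim. Since the maximum of the indicators is attained, the same argument shows that $\E_k\lesssim1$ on every mesh. The second claim now follows from \eqref{eq:closure} and $\sum_{j<k}\E_j^{-1}\lesssim\E_k^{-1}$. \qed
\end{proof}

\section{Complexity analysis: lower bound}

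The sides of the meshes in $\mathbb{T}$ have only finitely many normal directions, so they cannot follow a curved free boundary.

\begin{theorem}[lower bound]\label{th:lower}
Let $m\ge1$, $\csf\in\{\asf,\bsf\}$, and let $U\subset\Omega$ be open with $\bar\wsf\in C^1(U)$. Assume that $\nabla\bar\wsf\ne0$ on $\Gamma=\{x\in U:\bar\wsf(x)=\csf\}$, and that some connected component of $\Gamma$ is not contained in a hyperplane. Then
\[
\|\bar\usf-v\|_{L^\infty(\Omega)}\gtrsim(\#\T)^{-1/(d-1)}\qquad\text{for all }\T\in\mathbb{T}\text{ and }v\in\V(\T),
\]
where the hidden constant depends also on $\bar\wsf$.
\end{theorem}
\begin{proof}
On that component the unit normal $n=\nabla\bar\wsf/|\nabla\bar\wsf|$ is continuous and not constant, so it takes infinitely many values. Hence there is a compact $C^1$ patch $\Gamma_0\subset\Gamma$, of positive surface measure, on which $\pm n$ stays at a positive distance from the normals of all sides.

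Let $x\in\Gamma_0\cap T$ with $T\in\T$, and let $r=c_2h_T$. For small $c_2$ the ball $B_r(x)$ lies in $U$ and, by (M2), meets boundedly many elements. The hyperplanes spanned by their sides are uniformly transversal to the tangent plane $H$ of $\Gamma$ at $x$. Thus there is $c_3\in(0,1/2)$, independent of $c_2$, such that their $c_3r$-neighborhoods cover at most half of $H\cap B_{r/2}(x)$. We can therefore choose $x'\in H\cap B_{r/2}(x)$ such that $B_{c_3r}(x')$ lies in a single element.

Put $t=c_3r/2$. Uniformly in $x\in\Gamma_0$,
\[
\bar\wsf(x'+jt\,n(x))=\csf+jt|\nabla\bar\wsf(x)|+o(r),\qquad j\in\{-1,0,1\}.
\]
For small $c_2$ these values do not reach the other bound. The second difference of $\bar\usf=\Pi(\bar\wsf)$ at the three points then has modulus $t|\nabla\bar\wsf(x)|+o(r)\gtrsim r$, while that of $v$ vanishes. Consequently,
\begin{equation}\label{eq:lowerh}
h_T\lesssim\|\bar\usf-v\|_{L^\infty(\Omega)}\qquad\text{whenever }T\cap\Gamma_0\ne\emptyset .
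\end{equation}
These elements cover $\Gamma_0$, and each covers a part of surface measure $\lesssim h_T^{d-1}$. Hence $1\lesssim\#\T\,\|\bar\usf-v\|_{L^\infty(\Omega)}^{d-1}$. \qed
\end{proof}

\section{Examples}

In the experiment of \cite{AORS}, $\Omega$ is L-shaped, $\asf=0$ and $\bsf=1$. The prescribed adjoint state is smooth in $\Omega$, vanishes on $\partial\Omega$ and takes negative values. By Sard's theorem, for almost every $\lambda\in(0,\max(-\bar\psf))$ the set $\{\bar\wsf=1\}$ consists of regular closed curves. For these $\lambda$, Theorem~\ref{th:lower} shows that no sequence of bisection meshes improves on the observed rate $N^{-1}$. Theorem~\ref{th:main} guarantees this rate up to logarithms. Proposition~\ref{pr:step} gives it for the estimator, without logarithms, in any run in which the estimator decays geometrically.

For a three-dimensional example let $\Omega=(0,1)^3$, $\asf=0$, $\bsf=\lambda=1$ and
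\[
\bar\ysf=0,\qquad\bar\psf=-2\sin(\pi x_1)\sin(\pi x_2)\sin(\pi x_3),
\]
which corresponds to $\fsf=-\Pi(-\bar\psf)$ and $\ysf_\Omega=\Delta\bar\psf$. The set $\{\bar\wsf=1\}$ is a regular closed surface. By \eqref{eq:lowerh}, the error under uniform refinement is at least a multiple of $N^{-1/3}$. By Theorems~\ref{th:main} and~\ref{th:lower}, the final meshes of the weighted loop with $m\ge m_0$ satisfy
\[
(\#\T)^{-1/2}\lesssim\err(\T)\lesssim(\#\T)^{-1/2}.
\]
Thus the rate $N^{-2/3}$ is out of reach on $\mathbb{T}$, although the state and the adjoint state are analytic.

\end{document}
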